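# The Sample Complexity of Fine-Grained Change Point Detection When Topics Change One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained change point detection asks when a text stream changes and which of the changes belong to the same topic. We determine how much text this takes in latent Dirichlet allocation with a known number of topics and a known symmetric Dirichlet parameter. We assume that at most one topic changes per period, and that all changes and all gaps between coexisting topics are at least $\varepsilon$ in $\ell_1$ distance. The topics are otherwise arbitrary. Fix the numbers of topics, of periods (at least three) and of words per document (at least two). For large vocabulary size $V$ and small $\varepsilon$, we prove that

$$\Theta\big(V^{6/7}\varepsilon^{-12/7}+V^{3/4}\varepsilon^{-3}+V^{1/2}\varepsilon^{-4}\big)$$

documents per period are necessary and sufficient to recover the change points of every topic, up to relabelling. The rate is attained in polynomial time. For fixed $\varepsilon$, it lies strictly between the $V^{2/3}$ documents that locate the changes and the $\Omega(V)$ documents needed to learn the topics. Changes can therefore be attributed to topics that cannot be estimated. If two topics may change together, even detection needs $\Omega(V)$ documents.

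**Keywords:** Change Point Detection, Distribution Testing, Minimax Rates, Short Texts, Topic Models

## 1. Introduction

News archives, journals and social media produce text whose themes shift over time. An analyst who finds several shifts in such a stream wants to know how they are related. One theme that changed twice calls for a different interpretation than two themes that each changed once.

Topic models offer two routes to this information. Two-stage methods estimate the topics and then look for jumps in the estimates (Bruggermann et al., 2016; Wang and Goutte, 2018). Unified methods infer the change points from the documents directly (Lu et al., 2022). Wang et al. (2025) proposed TOPIC-PYP, a unified model in which each topic has its own change points, and argued that separating the stages wastes information. They support the model with experiments and with consistency statements for a fixed vocabulary. Two questions remain. How much text does topic-level resolution require? Can a unified method succeed with substantially less text than it takes to learn the topics?

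For short documents, known results suggest that it cannot. Huang et al. (2018) point out that with two words per document, even telling one topic from two takes a sample size linear in $V$. They ask when testing can be easier than learning in such structured models.

In this work, we answer both questions for streams in which topics change one at a time. The table gives the number of documents per period when all parameters except $V$ are fixed, under the assumptions of Section 3.1.

| Task | Documents | Source |
|---|---|---|
| Locate the change times | $\Theta(V^{2/3})$ | Follows from Chan et al. (2014) |
| Recover the change points of every topic | $\Theta(V^{6/7})$ | Theorem 1 |
| Learn the topics to accuracy $\varepsilon/5$ | $\Omega(V)$ | Theorem 4 |
| Detect a change if two topics may change together | $\Omega(V)$ | Theorem 4 |

Theorem 1 also gives the sharp dependence on $\varepsilon$. For fixed $\varepsilon$, it gives the sharp dependence on the document length up to length $V^{1/5}$. No anchor words, linear independence or bounds on word frequencies are assumed, and the topics need not be identifiable from any single period.

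The upper bound rests on a cancellation. When one topic changes, all the others drop out of the difference between the moments of adjacent periods. This yields a very noisy but nearly unbiased estimate of the changing topic, and such estimates can be compared long before they become accurate. For the lower bound, we construct two streams whose changes are easy to locate and which differ only in how the changes are assigned to topics.

Section 2 reviews related work. Section 3 presents the model, the estimator and the theorems. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Related Work

### 2.1 Change point detection for text

Lu et al. (2022) model change points shared by all topics. Zhong and Schweidel (2020) and Bose and Mukherjee (2021) study changes in topic proportions. Milošević and Perović (2026) calibrate CUSUM tests for the frequencies of a fixed set of words.

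The closest work is Wang et al. (2025), whose sampling model and target we adopt. Their Theorem 1 states posterior consistency for the matrix of shift indicators as both the number and the length of the documents grow. It gives no rate. Since their prior and likelihood are symmetric in the topic labels, the statement has to be read up to relabelling. We know of no earlier minimax rate for this matrix.

### 2.2 Learning topic models

Minimax theory for topic estimation under anchor words requires at least order $V$ words in the worst case (Bing et al., 2020; Ke and Wang, 2024). Without rank conditions, identifiability requires the document length to grow with the number of topics (Do et al., 2025; Nguyen and Ho, 2026).

We use the Dirichlet moment correction of Anandkumar et al. (2012). Subtracting the moments of one corpus from those of another to remove shared topics is the idea of Zou et al. (2013), who use it for estimation by tensor decomposition.

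### 2.3 Testing with few samples

The cost of testing whether two discrete distributions are equal was settled by Batu et al. (2013), Valiant (2011) and Chan et al. (2014). Cai et al. (2023) treat related tests for collections of documents. Kong and Valiant (2018) estimate other functionals of unlearnable parameters from sublinear samples, using products along chains of observations.

We borrow several tools. Our word weights are a form of the flattening of Diakonikolas and Kane (2016). Our hard instances use the paired words of Paninski (2008) and the frequent uninformative words of Batu et al. (2013). We analyse them by a truncated second moment method (see Ingster and Suslina, 2003). The new difficulty is that the changes are detectable under both hypotheses, so neither hypothesis is close to pure noise.

## 3. Methodology

### 3.1 Model description

There are $T$ periods, $K\ge2$ topics and $V$ words. In period $t$, topic $k$ is a probability vector $\phi_{k,t}\in\mathbb R^V$. Each period contains $D$ documents of $N\ge2$ words, and all documents are independent. As in Blei et al. (2003), a document of period $t$ is generated in two steps.

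1. Draw $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$.
2. Draw $N$ independent words from $q=\sum_k\theta_k\phi_{k,t}$.

Both $K$ and $\alpha>0$ are known. This is the TOPIC-PYP model conditional on its topics.

Set $i_{k,1}=0$, and $i_{k,t}=1\{\phi_{k,t}\ne\phi_{k,t-1}\}$ for $t\ge2$. The target is the matrix $\mathcal I=(i_{k,t})$. We write $\mathcal I\sim\mathcal I'$ if the two matrices agree up to a permutation of rows.

For a known $\varepsilon\in(0,1]$, let $\mathcal P(V,\varepsilon)$ be the set of topic arrays satisfying two assumptions.

- **(A1)** At most one topic changes in each period.
- **(A2)** If $i_{k,t}=1$, then $\|\phi_{k,t}-\phi_{k,t-1}\|_1\ge\varepsilon$. Also, $\|\phi_{k,t}-\phi_{l,t}\|_1\ge\varepsilon$ for all $t$ and all $k\ne l$.

Let $D^*$ be the smallest $D$ for which some estimator satisfies $P(\widehat{\mathcal I}\sim\mathcal I)\ge3/4$ on all of $\mathcal P(V,\varepsilon)$.

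Assumption (A1) describes independent topics observed on a fine time grid. Under the TOPIC-PYP prior with mean shift probability $\bar\pi$, it fails with probability at most $T\binom K2\bar\pi^2$.

### 3.2 Isolating the topic that changed

Let $\hat q'$ and $\hat q''$ be the empirical distributions of two disjoint sets of $\lfloor N/2\rfloor$ word positions in a document of period $t$. Let $\tilde q''$ be the analogue of $\hat q''$ for a second document of that period. Since $E\theta_k\theta_l=(\alpha+1\{k=l\})/\{K(K\alpha+1)\}$, we have

$$E[K\hat q']=\sum_k\phi_{k,t},\qquad E\big[K(K\alpha+1)\hat q'\hat q''^\top-K^2\alpha\,\hat q'\tilde q''^\top\big]=\sum_k\phi_{k,t}\phi_{k,t}^\top. \tag{1}$$

Consider two adjacent periods, in either order, that differ in a single topic. Call it $\phi$ in the *target* period and $\phi^\circ$ in the other. A *batch* consists of $b$ pairs of unused documents from each of the two periods. Average the two statistics in (1) over the pairs, and subtract the other period from the target period. This gives unbiased estimators $\hat\delta$ and $\hat A$ of

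$$\delta=\phi-\phi^\circ,\qquad A=\phi\phi^\top-\phi^\circ\phi^{\circ\top}=\phi\delta^\top+\delta\phi^\top-\delta\delta^\top.$$

Take any vector $x$ with $\kappa=x^\top\delta\ne0$, and put $\tau=x^\top Ax$. Then $Ax=\kappa\phi+(x^\top\phi-\kappa)\delta$ and $\tau=2\kappa\,x^\top\phi-\kappa^2$. Eliminating $x^\top\phi$ gives

$$\phi=\frac{Ax}{\kappa}+\frac12\Big(1-\frac{\tau}{\kappa^2}\Big)\delta. \tag{2}$$

Once the scalars $\kappa$ and $\tau$ are known, the topic is a linear function of $(A,\delta)$. The vector $x$ needs only a weak correlation with $\delta$.

### 3.3 Estimation of the change points

For a batch size $b$, put

$$m=\min(bN,V),\qquad \gamma=\frac{\varepsilon^2m}{2V}.$$

**The linking test.** Let $t<t'$ be change times. Let $\phi$ be the topic that appears at $t$, with target period $t$. Let $\psi$ be the topic that is replaced at $t'$, with target period $t'-1$. The following steps decide between $\phi=\psi$ and $\|\phi-\psi\|_1\ge\varepsilon$. Every step uses fresh documents.

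1. *Weights.* Take $b$ documents for each entry of the list $(t-1,t,t'-1,t')$, and let $\hat p$ be their pooled word distribution. Set $w_v=1/(\hat p_v+1/m)$ and $W=\mathrm{diag}(w)$.
2. *Direction.* From one batch for the change at $t$, set $x=W\hat\delta$.
3. *Calibration.* From a second batch, set $\hat\kappa=x^\top\hat\delta$ and $\hat\tau=x^\top\hat Ax$.
4. *Two estimates.* From each of two further batches, $j=1,2$, set
$$\hat\phi_j=\hat Ax/\hat\kappa+\tfrac12(1-\hat\tau/\hat\kappa^2)\hat\delta.$$
5. *Comparison.* Repeat Steps 2–4 for the change at $t'$ to obtain $\hat\psi_1,\hat\psi_2$. Declare $\phi=\psi$ if
$$U=(\hat\phi_1-\hat\psi_1)^\top W(\hat\phi_2-\hat\psi_2)<\gamma/4.$$

Write $\|y\|_W^2=y^\top Wy$. Since $\sum_v1/w_v\le2V/m$, the Cauchy–Schwarz inequality gives

$$\|y\|_1\ge\varepsilon\quad\Longrightarrow\quad\|y\|_W^2\ge\gamma. \tag{3}$$

**The detection test.** To test for a change at $t$, compute $W$ from the list $(t-1,t,t-1,t)$. Compute $\hat\delta_1,\hat\delta_2$ from two batches, and declare a change if $\hat\delta_1^\top W\hat\delta_2\ge\gamma/4$.

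Each test uses at most $18b$ documents per period. It takes $O(V+bN)$ operations, because $\hat Ax$ can be computed without forming $\hat A$.

**The estimator.** Each decision is a majority vote over independent repetitions of a test. Process the detected change times in increasing order, maintaining groups of them. For a new time $t'$, run the linking test against the last time in each group. Add $t'$ to the group that matches, or open a new group if none does. The groups give the nonzero rows of $\widehat{\mathcal I}$. If a denominator vanishes or the decisions are inconsistent, the output is arbitrary.

### 3.4 Minimax rates

Define

$$\Psi(V,\varepsilon)=\frac{V^{6/7}}{\varepsilon^{12/7}}+\frac{V^{3/4}}{\varepsilon^{3}}+\frac{V^{1/2}}{\varepsilon^{4}}.$$

Our lower bounds hold in the following range, whose constants are not optimized:

$$V\ge2K+600,\qquad 0<\varepsilon\le1/7200. \tag{4}$$

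**Theorem 1.** *Fix $K\ge2$, $T\ge3$ and $\alpha>0$, and assume (4).*

*(a) For fixed $N\ge2$, we have $D^*\asymp\Psi(V,\varepsilon)$, with constants independent of $V$ and $\varepsilon$.*

*(b) For fixed $\varepsilon$ and $2\le N\le V^{1/5}$, we have $D^*\asymp V^{6/7}N^{-9/7}$, with constants independent of $V$ and $N$.*

The three terms of $\Psi$ dominate in turn as $\varepsilon$ decreases, with transitions at $\varepsilon\asymp V^{-1/12}$ and $\varepsilon\asymp V^{-1/4}$. Theorem 1 follows at once from the next two results.

**Theorem 2 (Upper bound).** *Let $T\ge2$, $N\ge2$, $0<\varepsilon\le1$ and $0<\eta\le1/2$. With a suitable batch size, the estimator of Section 3.3 satisfies $P(\widehat{\mathcal I}\sim\mathcal I)\ge1-\eta$ on $\mathcal P(V,\varepsilon)$ in each of the following cases.*

*(a) $D\ge C\,\Psi(V,\varepsilon)\log(T/\eta)$, where $C=C(K,\alpha)$. Here only two words of each document are used.*

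*(b) $N\le V^{1/5}$ and $D\ge C\,V^{6/7}N^{-9/7}\log(T/\eta)$, where $C=C(K,\alpha,\varepsilon)$.*

**Theorem 3 (Lower bound).** *Let $K\ge2$ and $T\ge3$, and assume (4). There is $c=c(T)>0$ such that, for all $N$ and $\alpha$,*

$$D^*\ge c\left(\frac{V^{6/7}}{N^{9/7}\varepsilon^{12/7}}+\frac{V^{3/4}}{N^{3/2}\varepsilon^{3}}+\frac{V^{1/2}}{N^2\varepsilon^{4}}\right).$$

The proofs are in Appendices A.2 and A.5. The following heuristic explains the exponent $6/7$. In the hard instances, the smallest configuration that links two changes is a chain of four documents joined by three shared rare words. There are about $D^4/V^3$ such chains. Words of frequency $1/D$ create about $D$ uninformative chains, which contribute noise of order $\sqrt D$. Signal and noise balance at $D=V^{6/7}$.

Theorem 2 has two further consequences. The first concerns Bayesian methods. Suppose that the topic array is drawn from any prior, such as that of TOPIC-PYP, which gives $\mathcal P(V,\varepsilon)$ probability at least $1-\eta'$. If $D$ is as in Theorem 2, an exact posterior draw $\mathcal I'$ satisfies

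$$P(\mathcal I'\not\sim\mathcal I)\le2(\eta+\eta').$$

Indeed, $(\widehat{\mathcal I},\mathcal I')$ and $(\widehat{\mathcal I},\mathcal I)$ have the same law, and $\mathcal I'\not\sim\mathcal I$ forces one of these pairs to disagree.

The second concerns power laws. Suppose that every topic puts mass at least $1-\varepsilon/8$ on some unknown set of $V_\varepsilon$ words. Then Theorem 2 holds with $(2V_\varepsilon,\varepsilon/2)$ in place of $(V,\varepsilon)$. To see this, apply the argument for (3) on the union of the two relevant sets; the proof uses the true vocabulary size nowhere else. If the ranked word probabilities are $O(j^{-1/a})$ with $0<a<1$, which is the Pitman–Yor decay with discount $a$, then $V_\varepsilon=O(\varepsilon^{-a/(1-a)})$.

### 3.5 Comparison with detection and two-stage methods

Chan et al. (2014) proved that distinguishing $p=q$ from $\|p-q\|_1\ge\varepsilon$ on $V$ symbols takes $\Theta(V^{2/3}\varepsilon^{-4/3}+V^{1/2}\varepsilon^{-2})$ samples. For fixed $K$, $T$ and $N$, this is also the cost of locating the change times in $\mathcal P(V,\varepsilon)$. For sufficiency, apply their test to the first words of the documents, whose law moves by at least $\varepsilon/K$ at a change. For necessity, let topic 1 equal $p$ and then $q$, and make the other topics point masses on private words.

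**Theorem 4.** *Let $K\ge2$ and assume (4).*

*(a) Let $T\ge2$, and relax (A1) to allow two topics to change in the same period. Deciding with probability $3/4$ whether any change occurs requires $D\ge c(T)\,V/(N^2\varepsilon^4)$.*

*(b) Suppose that a procedure takes $D$ documents from one period. Suppose that, for all $\varepsilon$-separated topics, it returns them up to order within $\ell_1$ distance $\varepsilon/5$, with probability at least $0.9$. Then $D\ge cV/(N^2\varepsilon^4)$ for an absolute constant $c>0$.*

The proof is in Appendix A.6. For fixed $\varepsilon$ and $N$, it is a version of the linear barrier noted by Huang et al. (2018).

For fixed $K$, $T$, $N$ and $\alpha$, these results separate the three tasks at every $\varepsilon$ in (4). Up to constants, topic-level recovery costs at least $V^{4/21}$ times as much as locating the changes. Learning the topics costs at least $V^{1/7}$ times as much as topic-level recovery. The latter gap applies to every two-stage method that relies on first-stage estimates as accurate as those in (b).

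The first stage can also be impossible. Take $V=N=2$ and $K=3$, and describe a topic by its probability of the first word. The topic sets $\{1/8,5/8,6/8\}$ and $\{2/8,3/8,7/8\}$ have equal sums and equal sums of squares. By (1), they generate the same documents. Theorem 2 nevertheless covers streams that pass through either set.

## 4. Conclusion and Discussion

When topics change one at a time, fine-grained change point detection has its own sample complexity. For short documents it is polynomially harder than locating changes and polynomially easier than learning topics. This gives a precise sense in which a unified analysis extracts more from a text stream than a two-stage one.

Several questions remain open. We have not determined the sharp dependence on $K$ and $T$, or on $N$ beyond the ranges in Theorem 1. We assume that the Dirichlet parameter is known and constant over time, and drifting topic proportions may change the exponent. Finally, the estimator splits the sample repeatedly to simplify the analysis, and we have not evaluated it on data.

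## Appendix A. Technical Materials

### A.1 Two lemmas for the upper bound

In Appendices A.1 and A.2, $C$ denotes constants that depend only on $K$ and $\alpha$, unless stated otherwise. Fix one run of a test. Let $\mathcal T$ be the list of the $4K$ topics in its four periods, with repetitions, and let $p$ be their average. Then $\varphi\le4Kp$ entrywise for each $\varphi\in\mathcal T$. Define

$$\Gamma=\sum_{\varphi\in\mathcal T}\varphi\varphi^\top+\frac1N\mathrm{diag}(p),\qquad h=1+\frac{\sqrt m}{N}.$$

**Lemma A.1.** *For fixed vectors $x$ and $y$, the estimators from one batch satisfy*

$$\mathrm{Var}(y^\top\hat\delta)\le\frac Cb\,y^\top\Gamma y,\qquad \mathrm{Var}(y^\top\hat Ax)\le\frac Cb\,(y^\top\Gamma y)(x^\top\Gamma x).$$

*Proof.* The word distribution $q$ of a document is a convex combination of members of $\mathcal T$. Hence

$$E[(y^\top\hat q')^2\mid\theta]\le(y^\top q)^2+\lfloor N/2\rfloor^{-1}\sum_vq_vy_v^2\le C\,y^\top\Gamma y.$$

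The same holds for $\hat q''$ and $\tilde q''$. The three empirical distributions are independent given the topic proportions, so the second moments of the products in (1) are bounded by products of such terms. Averaging over $b$ independent pairs gives the result. ∎

**Lemma A.2.** *Fix two vectors $y_1,y_2$. If $b\ge C$, then with probability at least $0.99$ the weights of Step 1 satisfy:*

1. *$\|\varphi\|_W\le C$ for all $\varphi\in\mathcal T$;*
2. *$\|W^{1/2}\Gamma W^{1/2}\|_F\le Ch$;*
3. *$y^\top W\Gamma Wy\le C\|y\|_W^2$ for $y\in\{y_1,y_2\}$.*

*Proof.* By a Chernoff bound, with probability at least $0.995$ we have $\sum_d\theta_{dk}\ge b/(2K)$ for every $k$ in each of the four samples. Condition on such proportions.

The count $4bN\hat p_v$ is then a sum of independent Bernoulli variables, and $p_v/2\le E\hat p_v\le Kp_v$. A second Chernoff bound gives $P(\hat p_v<p_v/4)\le e^{-mp_v/4}$.

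Put $\bar w_v=1/(p_v+1/m)$. If $\hat p_v\ge p_v/4$, then $w_v\le4\bar w_v$. In all cases $w_v\le m=(1+mp_v)\bar w_v$. Therefore

$$Ew_v^2\le C\bar w_v^2,\qquad E[1/w_v]\le K/\bar w_v.$$

Since $\bar w_vp_v\le1$ and $\bar w_v\le m$, the following inequalities hold in expectation:

$$\sum_vw_vp_v^2\le C,\qquad\sum_vw_v^2p_v^2\le Cm,\qquad\sum_v\Big(p_vw_v^2+\frac{\bar w_v^2}{w_v}\Big)y_v^2\le C\sum_v\bar w_vy_v^2 .$$

By Markov's inequality, after enlarging $C$, they hold simultaneously for $y\in\{y_1,y_2\}$ with probability at least $0.995$.

The first inequality gives claim 1. The first two give claim 2, by the triangle inequality. For claim 3, Cauchy–Schwarz gives

$$\Big(\sum_v\bar w_vy_v^2\Big)^2\le\|y\|_W^2\sum_v\bar w_v^2y_v^2/w_v.$$

With the third inequality, this yields $\sum_v\bar w_vy_v^2\le C\|y\|_W^2$, and then $\sum_vp_vw_v^2y_v^2\le C\|y\|_W^2$. Finally, $(\varphi^\top Wy)^2\le C\|y\|_W^2$ by claim 1. ∎

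### A.2 The proof of Theorem 2

We first show that each test errs with probability at most $0.1$ if

$$b\ge C_1\big\{h/\gamma^2+(h/\gamma)^{3/2}\big\}, \tag{A.1}$$

where $C_1=C_1(K,\alpha)$ is large. The constants $C$ below do not depend on $C_1$. Define

$$\beta=\frac{h}{b\gamma^2}+\frac{h^3}{b^2\gamma^3},\qquad\bar r=\frac1\gamma+\frac{h^2}{b\gamma^2}.$$

Under (A.1), $\beta\le2/C_1\le1$. Since $h\ge1$,

$$\frac{\bar rh}{b}=\gamma\beta,\qquad\frac{\bar r^2}{b}\le\frac2{b\gamma^2}+\frac{2h^4}{b^3\gamma^4}\le2\beta+2\beta^{4/3}\le4\beta. \tag{A.2}$$

Consider the linking test. Condition on weights satisfying Lemma A.2, with $y_1,y_2$ the vectors $\delta$ of the two changes. Steps 1–3 below treat the first change. The second is handled identically.

**Step 1: The direction.** Let $g=\|\delta\|_W^2$, so that $g\ge\gamma$ by (3). By Lemmas A.1 and A.2, $\kappa=\delta^\top W\hat\delta$ has mean $g$ and variance at most $Cg/b$. Since $bg\ge C_1$, we have $\kappa\ge g/2$ with probability at least $0.99$.

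Lemma A.1 also gives $\mathrm{Cov}(\hat\delta)\preceq C\Gamma/b$. Hence

$$E\,x^\top\Gamma x\le\delta^\top W\Gamma W\delta+\frac Cb\,\mathrm{tr}(W\Gamma W\Gamma)\le C\Big(g+\frac{h^2}{b}\Big).$$

Put $r=x^\top\Gamma x/\kappa^2$. With probability at least $0.98$, we thus have $\kappa\ge g/2$ and $r\le C\{1/g+h^2/(bg^2)\}$. Since $g\ge\gamma$, this implies

$$r\le C\bar r,\qquad r^2g\le C\bar r^2\gamma. \tag{A.3}$$

Moreover, $\kappa=x^\top\phi-x^\top\phi^\circ$ and $\tau=\kappa(x^\top\phi+x^\top\phi^\circ)$. The definition of $\Gamma$ therefore gives $r\ge1/2$ and $|\tau|/\kappa^2\le\sqrt{2r}$.

**Step 2: The calibration.** Condition on $x$. By Lemma A.1 and Chebyshev's inequality, with probability at least $0.99$,

$$|\hat\kappa/\kappa-1|\le C\sqrt{r/b},\qquad|\hat\tau-\tau|/\kappa^2\le Cr/\sqrt b.$$

By (A.2) and (A.3), $r/b\le C\beta$. So the first bound is at most $1/2$ when $C_1$ is large. Using the last two inequalities of Step 1, we obtain

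$$\Big|\frac{\hat\tau}{\hat\kappa^2}-\frac\tau{\kappa^2}\Big|\le\frac{Cr}{\sqrt b},\qquad\Big|1-\frac{\hat\tau}{\hat\kappa^2}\Big|\le C\sqrt r. \tag{A.4}$$

**Step 3: Bias and covariance.** Condition also on $\hat\kappa$ and $\hat\tau$. The estimates $\hat\phi_1,\hat\phi_2$ are independent and identically distributed. By (2), their mean $\bar\phi$ satisfies

$$\bar\phi-\phi=\Big(\frac\kappa{\hat\kappa}-1\Big)\frac{Ax}\kappa-\frac12\Big(\frac{\hat\tau}{\hat\kappa^2}-\frac\tau{\kappa^2}\Big)\delta.$$

Equation (2) and Lemma A.2 also give $\|Ax/\kappa\|_W\le C(1+\sqrt{rg})$. By (A.2)–(A.4),

$$\|\bar\phi-\phi\|_W^2\le C\,\frac{r+r^2g}{b}\le C\gamma\beta.$$

Lemma A.1 and (A.4) give $\mathrm{Cov}(\hat\phi_j)\preceq C\bar r\,\Gamma/b$.

**Step 4: The comparison.** Let $\mu$ and $\Sigma$ be the conditional mean and covariance of $\hat\phi_j-\hat\psi_j$. Put $\Delta=\|W^{1/2}\Sigma W^{1/2}\|_F$. The Frobenius norm is monotone on positive semidefinite matrices, so

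$$\Delta\le C\bar rh/b=C\gamma\beta.$$

Independence of the two copies gives

$$EU=\|\mu\|_W^2,\qquad\mathrm{Var}\,U=2\mu^\top W\Sigma W\mu+\Delta^2\le2\Delta\|\mu\|_W^2+\Delta^2.$$

If $\phi=\psi$, then $\|\mu\|_W^2\le C\gamma\beta$. If $\|\phi-\psi\|_1\ge\varepsilon$, then (3) and Step 3 give $\|\mu\|_W^2\ge\gamma/2$ for large $C_1$. In both cases, Chebyshev's inequality bounds the conditional error probability by $C\beta\le0.01$. The total error probability is at most $0.08$.

For the detection test, the same calculation applies with $\mu=\delta$ and $\Delta\le Ch/b\le C\gamma\beta$.

**Step 5: Assembling the rows.** Call $(t,t')$ *admissible* if $t<t'$ are change times and the topic that changed at $t$ does not change again before $t'$. For such a pair, $\phi$ and $\psi$ are both topics of period $t'-1$. By (A2), they are equal if the two changes belong to the same row, and are at least $\varepsilon$ apart otherwise.

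The detection tests and the admissible linking tests form a deterministic collection of at most $T^2$ tests. With $O(\log(T/\eta))$ repetitions, all their majority votes are correct with probability at least $1-\eta$. This is a union bound, so different tests may share documents. On this event, induction on $t'$ shows that the estimator queries only admissible pairs and forms the correct groups.

**Step 6: The batch size.** For (a), set $N=2$. Then $h\le2\sqrt m$, and the braces in (A.1) are at most a constant times

$$(V/\varepsilon^2)^2m^{-3/2}+(V/\varepsilon^2)^{3/2}m^{-3/4}.$$

If $b\ge\Psi$, then either $m=V$ or $m\ge(V/\varepsilon^2)^{6/7}$. In the first case, the display equals $V^{1/2}\varepsilon^{-4}+V^{3/4}\varepsilon^{-3}$. In the second, it is at most $2(V/\varepsilon^2)^{6/7}$. So $b=\lceil C\Psi\rceil$ satisfies (A.1) for a suitable $C$.

For (b), let $b\ge V^{6/7}N^{-9/7}$. Then $m\ge V^{6/7}N^{-2/7}\ge N^2$, so $h\le2\sqrt m/N$. Up to a constant depending on $\varepsilon$, the braces are at most

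$$V^2m^{-3/2}N^{-1}+V^{3/2}m^{-3/4}N^{-3/2}\le V^{5/7}N^{-4/7}+V^{6/7}N^{-9/7}.$$

The second term dominates when $N\le V^{1/5}$. Hence a suitable multiple of $V^{6/7}N^{-9/7}$ satisfies (A.1). ∎

### A.3 The hard instances

From here on, $C$, $c$ and their indexed versions depend only on $T$.

**Reduction to two topics.** Make topics $3,\dots,K$ constant point masses on private words. The ratio $\theta_1/(\theta_1+\theta_2)$ is $\mathrm{Beta}(\alpha,\alpha)$ and is independent of $(\theta_1+\theta_2,\theta_3,\dots,\theta_K)$. So a $K$-topic document can be simulated from a two-topic document of the same length. It suffices to treat two topics on $V-K+2$ words.

For document $d$, write $s_d=\theta_{d1}-\theta_{d2}$. These variables are independent and symmetric, with values in $[-1,1]$.

**The random topics.** Let $J=\lfloor(V-K+2)/6\rfloor$, so that $J\ge V/12\ge50$. Form three blocks $F,G,H$, each containing $J$ pairs of words $(j,+),(j,-)$. Set

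$$\zeta=3600\varepsilon\le\tfrac12,\quad L=100TN,\quad M=2DT,\quad n=LM,\quad\nu=n/J,\quad\bar\nu=\min(\nu,1).$$

Independently, each pair is of one of two types.

- With probability $\bar\nu/2$, it is a *decoy*, with weight $\omega_j=1/(J\bar\nu)$ and sign $\xi_j=0$.
- Otherwise it is *active*, with weight $\omega_j=1/J$ and a uniform sign $\xi_j\in\{\pm1\}$.

With $\Omega=\sum_j\omega_j$, define

$$\phi_{k,t}(j,\pm)=\frac{\omega_j}{2\Omega}(1\pm\zeta\xi_ja_k).$$

The coefficients $(a_1,a_2)$ depend on the block, the period and a hypothesis $\sigma\in\{\pm1\}$.

| Block | Period 1 | Period 2 | Periods $3,\dots,T$ |
|---|---|---|---|
| $F$ | $(1,-1)$ | $(1,-1)$ | $(1,-1)$ |
| $G$ | $(1,0)$ | $(0,0)$ | $(0,0)$ |
| $H$ | $(0,0)$ | $(0,0)$ | $(1,0)$ if $\sigma=1$; $(0,1)$ if $\sigma=-1$ |

We always have $\Omega\ge3$, and $E\Omega\le9/2$. By the Markov and Hoeffding inequalities, with probability at least $0.98$ we have $\Omega\le450$ and each block has at least $J/4$ active pairs. On this event, two topics whose coefficients differ by at least $1/2$ on some block are at $\ell_1$ distance at least $\zeta/3600=\varepsilon$. The array then lies in $\mathcal P(V,\varepsilon)$. Its two changes belong to the same topic exactly when $\sigma=1$.

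**Poissonization.** Generate $2D$ documents per period, $M$ in total. Given all latent variables, let the counts of the words $(j,\pm)$ in document $d$ be independent Poisson variables with means

$$\tfrac12L\omega_j(1\pm\zeta\xi_ju_d),\qquad u_d=\theta_{d1}a_1+\theta_{d2}a_2. \tag{A.5}$$

Given the topics, each document length is $\mathrm{Poisson}(L\Omega)$ and is independent of $s_d$. By Chebyshev's inequality, it is less than $N$ with probability at most $1/(200T)$. By Markov's inequality, with probability at least $0.99$ every period has $D$ documents of length at least $N$.

Keep the first $D$ such documents in each period, order their words at random, and truncate to $N$ words. Given the topics and the lengths, this is an exact sample from the model. An estimator with success probability $3/4$ therefore identifies $\sigma$ with probability at least $0.98\times0.99\times0.75>0.72$ under each hypothesis. Writing $\mathbb P^\sigma$ for the law of the Poisson counts, this forces

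$$\mathrm{TV}(\mathbb P^{+},\mathbb P^{-})\ge0.44. \tag{A.6}$$

### A.4 The information in one pair of words

For $u\in[-3/2,3/2]^M$, let $P_u$ be the law of the $2M$ counts (A.5) of one pair, averaged over its type and sign. Put

$$\langle u,u'\rangle=\frac1M\sum_du_du'_d,\qquad z=\zeta^2\nu\bar\nu,\qquad\lambda=\frac{Jz^2}{\bar\nu}=n\zeta^2z.$$

Let $\|\cdot\|$ be the norm of this inner product and of its tensor powers. For a set $S$ of documents, let $[s]_S$ be the average of $s_d$ over $S$. Products such as $ss'$ are entrywise.

**Lemma A.3.** *(a) For all $u,u'$,*

$$\int P_uP_{u'}/P_0\le\exp\{3\lambda\langle u,u'\rangle^2/J\}.$$

*Now let $S$ be a nonempty union of periods and let $s,s'\in[-1,1]^M$. Put $u=\frac12(1+s)1_S$, $u'=\frac12(1+s')1_S$ and $u^0=\frac121_S$.*

*(b) If $z\le1$, then*

$$\int P_uP_{u'}/P_{u^0}\le\exp\big\{C\lambda\big(|[ss']_S|+[s]_S^2+[s']_S^2\big)/J\big\}.$$

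*(c) If the type and sign of the pair are also observed, then for every $z$ the corresponding integral is at most $\exp\{n\zeta^2|[ss']_S|/J\}$.*

*Proof.* We take densities relative to independent Poisson counts with mean $L/(2J)$, and write $E_\circ$ for expectation under this law. Under it, the total count $r$ is $\mathrm{Poisson}(\nu)$. Given $r$, the tokens have independent uniform documents $d_i$ and sides $o_i\in\{\pm1\}$.

An active pair has density

$$f_u=\frac12\sum_{\xi=\pm1}\prod_{i=1}^r(1+\zeta\xi o_iu_{d_i}).$$

A decoy has density $e^{\nu-\nu/\bar\nu}\bar\nu^{-r}\ge e^{-1}\bar\nu^{-r}$. So the density $p_u$ of $P_u$ satisfies

$$1/p_u\le(2e/\bar\nu)\,\bar\nu^{\,r},\qquad p_u-p_{u'}=(1-\bar\nu/2)(f_u-f_{u'}). \tag{A.7}$$

The Poisson generating function gives

$$E_\circ[\bar\nu^{\,r}f_uf_{u'}]=e^{\nu\bar\nu-\nu}\cosh(z\langle u,u'\rangle),\qquad e^{\nu\bar\nu-\nu}\le1. \tag{A.8}$$

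(a) The density $p_0$ depends only on $r$. With $x=\zeta^2\langle u,u'\rangle$,

$$E_\circ[(f_u-1)(f_{u'}-1)\mid r]=\tfrac12\{(1+x)^r+(1-x)^r\}-1\ge0.$$

We may therefore replace $1/p_0$ by its upper bound (A.7). By (A.8),

$$\int P_uP_{u'}/P_0\le1+\frac{2e}{\bar\nu}\{\cosh(z\langle u,u'\rangle)-1\}.$$

The claim follows from $1+a(\cosh y-1)\le(\cosh y)^a\le e^{ay^2/2}$, which holds for $a\ge1$.

(b) The integral equals $1+\Xi(s,s')$, where

$$\Xi(s,s')=E_\circ\big[(p_u-p_{u^0})(p_{u'}-p_{u^0})/p_{u^0}\big].$$

The denominator depends only on the numbers of tokens of each side inside and outside $S$. Given these numbers, the documents of the tokens inside $S$ are independent and uniform on $S$. For each sign, the product in $f_u$ has factors that are affine in $s_{d_i}$. Hence $\Xi(s,s')$ depends on $(s,s')$ only through $[s]_S$, $[s']_S$ and $[ss']_S$.

We replace $(s,s')$ by vectors of small norm with the same three averages. Let $\rho=[ss']_S-[s]_S[s']_S\in[-1,1]$. Since $|S|$ is even, there is $\iota\in\{\pm1\}^S$ with zero sum. On $S$, set

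$$y=[s]_S+\sqrt{|\rho|}\,\iota,\qquad y'=[s']_S+\mathrm{sign}(\rho)\sqrt{|\rho|}\,\iota.$$

These vectors have the required averages, and their entries lie in $[-2,2]$. Therefore

$$\Xi(s,s')=\Xi(y,y')\le\tfrac12\{\Xi(y,y)+\Xi(y',y')\}.$$

Let $v=\frac12(1+y)1_S$. Using (A.7) and (A.8), and expanding the hyperbolic cosines,

$$\Xi(y,y)\le\frac{2e}{\bar\nu}\sum_{l=2,4,\dots}\frac{z^l}{l!}\,\big\|v^{\otimes l}-(u^0)^{\otimes l}\big\|^2\le\frac{Cz^2}{\bar\nu}\|v-u^0\|^2.$$

The last step uses $z\le1$ and $\|v^{\otimes l}-(u^0)^{\otimes l}\|\le l(3/2)^{l-1}\|v-u^0\|$. Finally, $\|v-u^0\|^2\le[s]_S^2+|\rho|$ and $|\rho|\le|[ss']_S|+[s]_S^2+[s']_S^2$. The same argument applies to $y'$, and (b) follows.

(c) For a decoy the integral is 1. For independent Poisson counts with mean vectors $\mu,\mu',\mu^0$, it equals $\exp\{\sum(\mu-\mu^0)(\mu'-\mu^0)/\mu^0\}$. For an active pair of either sign, the exponent is

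$$\frac{L|S|}{J}\,\frac{\zeta^2}{4-\zeta^2}\,[ss']_S\le\frac{n\zeta^2}{J}\,|[ss']_S|.$$

Averaging over type and sign proves (c). ∎

### A.5 The proof of Theorem 3

Let $X$ be the counts in block $F$, and let $Y$ be the counts in blocks $G$ and $H$. If $z>1$, include in $Y$ the types and signs of all pairs in $G$ and $H$. This can only increase the total variation distance. Put

$$\lambda'=n\zeta^2\min(z,1)=\min(\lambda,n\zeta^2).$$

We show that (A.6) fails if, for a small constant $c_2$,

$$\lambda\le c_2D\qquad\text{and}\qquad\lambda\lambda'^2\le c_2D^2. \tag{A.9}$$

**Step 1: A common reference law.** Let $S_1$ be period 1, and let $S_3$ be the union of periods $3,\dots,T$. The vectors $u$ for the blocks $F$, $G$ and $H$ are, respectively,

$$s,\qquad\tfrac12(1+s)1_{S_1},\qquad\tfrac12(1+\sigma s)1_{S_3}.$$

The sets $S_1$ and $S_3$ are disjoint, and the $s_d$ are independent and symmetric. So the marginal law $P_Y$ of $Y$ does not depend on $\sigma$.

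Let $Q_X$ and $Q_Y$ be the laws of $X$ and $Y$ when $s=0$. Fix $\sigma$. We will show that $\mathbb P^\sigma$ is close to $Q_X\otimes P_Y$.

**Step 2: Overlaps.** Write $[\cdot]_t$ for the average over period $t$, and set

$$R=R(s,s')=\sum_{t=1}^T\big(|[s]_t|+|[s']_t|+|[ss']_t|\big).$$

Given $s$, all pairs of words are independent. Lemma A.3 therefore gives

$$\Lambda_X(s,s'):=\int\frac{P_{X|s}P_{X|s'}}{Q_X}\le e^{3\lambda R^2},\qquad\Lambda_Y(s,s'):=\int\frac{P_{Y|s}P_{Y|s'}}{Q_Y}\le e^{C\lambda'R}. \tag{A.10}$$

For $\Lambda_Y$, we use part (b) of the lemma if $z\le1$ and part (c) otherwise.

Let $E_0$ denote expectation over two independent prior draws $s,s'$. Each of the $3T$ averages in $R$ is a mean of $2D$ independent centred variables in $[-1,1]$. For such a mean $Z$, Hoeffding's inequality gives $E_0e^{DZ^2/3}\le2$. By Jensen's inequality,

$$E_0\,e^{c_1DR^2}\le2,\qquad c_1=1/(27T^2). \tag{A.11}$$

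**Step 3: Conditioning on $Y$.** Let $g_s=dP_{Y|s}/dQ_Y$ and $g=dP_Y/dQ_Y$. The set $\mathcal G=\{g\ge0.01\}$ satisfies $P_Y(\mathcal G^c)\le0.01$.

Given $Y$, draw $s$ and $s'$ independently from the posterior. Since $X$ and $Y$ are independent given $s$,

$$\chi^2_Y:=\chi^2\big(\mathbb P^\sigma_{X|Y}\,\|\,Q_X\big)=E[\Lambda_X(s,s')\mid Y]-1.$$

The triple $(Y,s,s')$ has density $g_s(Y)g_{s'}(Y)/g(Y)$ relative to the product of $Q_Y$ and two copies of the prior. On $\mathcal G$, this density is at most $100\,g_sg_{s'}$. Splitting at a threshold $R_0$ gives

$$E[1_{\mathcal G}\chi_Y^2]\le\big(e^{3\lambda R_0^2}-1\big)+100\,E_0\big[\Lambda_X\Lambda_Y1\{R>R_0\}\big]. \tag{A.12}$$

Choose $R_0=C_2(\lambda'/D+D^{-1/2})$. If $C_2$ is large, then on $\{R>R_0\}$ the exponent $C\lambda'R$ in (A.10) is at most $c_1DR^2/4$. If $c_2\le c_1/12$, the exponent $3\lambda R^2$ satisfies the same bound. By (A.11), the second term of (A.12) is then at most

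$$200\,e^{-c_1DR_0^2/2}\le200\,e^{-c_1C_2^2/2}.$$

Fix $C_2$ so that this is at most $0.01$. By (A.9),

$$\lambda R_0^2\le2C_2^2\big(\lambda\lambda'^2/D^2+\lambda/D\big)\le4C_2^2c_2.$$

Fix $c_2$ so that the first term of (A.12) is also at most $0.01$. It follows that

$$\mathrm{TV}(\mathbb P^\sigma,Q_X\otimes P_Y)\le0.01+\tfrac12\sqrt{0.02}<0.1.$$

This holds for both values of $\sigma$, which contradicts (A.6).

**Step 4: The three rates.** The definitions give

$$\lambda\le C\varepsilon^4\min\Big\{\frac{(DN)^3}{V^2},\frac{(DN)^2}{V}\Big\},\qquad\lambda'\le\min\{\lambda,\;CDN\varepsilon^2\}. \tag{A.13}$$

Suppose that $D$ is below the bound in Theorem 3. Then it is at most $3c$ times one of the three terms.

For the first two terms, use

$$\frac{\lambda^3}{D^2}\le C\min\Big\{\frac{D^7N^9\varepsilon^{12}}{V^6},\frac{D^4N^6\varepsilon^{12}}{V^3}\Big\}.$$

The right side is small when $c$ is small. Since $\lambda'\le\lambda$ and $(\lambda/D)^3\le\lambda^3/D^2$, both parts of (A.9) follow.

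For the third term, use

$$\frac{\lambda\lambda'^2}{D^2}\le\frac{CD^2N^4\varepsilon^8}{V}\le Cc^2,\qquad\frac\lambda D\le\frac{CDN^2\varepsilon^4}{V}\le Cc.$$

So (A.9) holds in every case when $c$ is small enough. ∎

### A.6 The proof of Theorem 4

(a) Use the construction of Appendix A.3 with all coefficients on $G$ and $H$ equal to zero. These blocks then carry no information.

Under the null hypothesis, the coefficients on $F$ are $(\frac12,-\frac12)$ in every period. Under the alternative, they switch to $(1,-1)$ from period 2 on. On the event of probability $0.98$ from Appendix A.3, (A2) holds. The null has no change, and the alternative has two simultaneous changes. A test with success probability $3/4$ would again force total variation distance at least $0.44$ between the two Poisson laws.

Under either hypothesis, $u_d$ equals $s_d$ times a factor in $\{1/2,1\}$ that is constant within each period. Hence $|\langle u,u'\rangle|\le R$. If $3\lambda\le c_1D$, then Lemma A.3(a), (A.11) and Jensen's inequality give

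$$\chi^2(P_X\,\|\,Q_X)\le E_0e^{3\lambda R^2}-1\le2^{3\lambda/(c_1D)}-1.$$

By (A.13), $\lambda/D\le CDN^2\varepsilon^4/V$. If $D\le cV/(N^2\varepsilon^4)$ with $c$ small, both laws of $X$ are within total variation distance $0.1$ of $Q_X$. This is a contradiction.

(b) Take the instances from (a) with $T=2$, and apply the procedure to each period. Both outputs are accurate with probability at least $0.8$.

Under the null, the two outputs can then be matched within distance $2\varepsilon/5$. Under the alternative, the new first topic is at least $\varepsilon$ from every old topic. Its estimate is therefore at least $3\varepsilon/5$ from every old estimate. This distinguishes the hypotheses with probability at least $0.8$, so the bound in (a) applies. ∎
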